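\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf On the Cost of Unobserved Links for\\ Peer Effects in Sampled Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper measures how much is lost, in estimating an exogenous peer effect, when the links between sampled and unsampled units are not observed. We consider a linear model with i.i.d.\ covariates on an arbitrary connected graph. A fixed fraction $f\in(0,1)$ of the units is sampled at random, and these units report their degrees. Let $r=\sum_i s_i^2/(1+s_i^2)$, where the $s_i$ are the singular values of the row-normalized adjacency matrix. We show that consistent estimation is possible if and only if $r\to\infty$, whether or not the missing links are supplied. The links do change the rate. Over graphs for which this quantity is at least $r$, the minimax mean squared error has order $r^{-1}$ with the links and is $r^{-1/2+o(1)}$ without them. For $f\le 1/8$ the latter has order exactly $r^{-1/2}$. The upper bounds are attained by explicit estimators.
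\end{abstract}

\section{Introduction}\label{sec:intro}
The linear-in-means models of \cite{Man93} and \cite{BDF09} are often fitted to a sample from a network. \cite{Yau22} studies the exogenous peer effect when only the subgraph induced by a random sample is seen. He observes that different completions of this subgraph give different outcome distributions, and calls this a failure of \textit{design identification}. He then rescales the least squares estimator using reported degrees, under the condition that the ratio of observed to true degree converges. This leaves two questions. On which graphs can the effect be estimated at all? And how much precision is lost because the completion is unknown?

Earlier work on sampled networks concentrates on bias. Rescaling for missing members of peer groups goes back to \cite{AP09} and \cite{Soj13}, and \cite{Mar24} develops degree-based corrections for sampled links. \cite{CL16} and \cite{BH25} reconstruct links from a formation model, while \cite{SS25} study what least squares estimates under induced subgraph and star sampling. For fully observed networks, \cite{HL24} give lower bounds in terms of the Frobenius norm of the row-normalized adjacency matrix; see also \cite{WJ25}. \cite{OSDV17} discuss the difficulties that hubs create for inference. We know of no earlier necessary and sufficient condition on an arbitrary sampled graph, and of no minimax separation between observing and not observing the links that leave the sample.

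We answer both questions for i.i.d.\ covariates and a fixed sampling fraction, which is the setting of Yauck's simulations. Both answers involve one number, the effective dimension $r(G)$ of the graph. Consistent estimation is possible exactly when $r(G)\to\infty$, and it then requires no knowledge of the missing links. In the worst case, however, those links change the mean squared error from $r^{-1}$ to $r^{-1/2}$. The exponent $1/2$ is sharp for every sampling fraction, and the rate is sharp up to constants for fractions at most $1/8$.

Section \ref{sec:structure} defines the two kinds of data and the effective dimension. Section \ref{sec:model} states the model and a lower bound for each individual graph. Section \ref{sec:estimator} constructs the estimator, and Section \ref{sec:minimax} gives the minimax rates and the networks that force them. Proofs are collected in the Appendix.

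\section{Population and sample structures}\label{sec:structure}
\subsection{The population graph and its effective dimension}
Let $G=(V,E)$ have $N$ vertices, adjacency matrix $A$ and degrees $d_j$, and put $W=\diag(d_j^{-1})A$. For a matrix $Q$, we write $Q_{J,K}$ for the submatrix with rows $J$ and columns $K$, and $Q_K$ when all rows are kept. The operator and Frobenius norms are $\|Q\|$ and $\|Q\|_F$.

\begin{defi}{\textbf{(Effective dimension).}}
Let $\phi(u)=u/(1+u)$ and $\rho(Q)=\tr\phi(QQ^\top)$. The effective dimension of $G$ is $r(G)=\rho(W)$.
\end{defi}

The functional $\rho$ is familiar from ridge regression \citep{Zha05}. One has $r(G)\le\rank A$ and $r(G)\le\|W\|_F^2=\sum_j d_j^{-1}$. If $G$ is $d$-regular then $\|W\|=1$, so $N/(2d)\le r(G)\le N/d$. When $G$ has hubs, $r(G)$ can be far smaller than $\|W\|_F^2$.

\subsection{Sampling and observed graphs}
\begin{assum}{\textbf{(Graph and sample).}}\label{as:design}
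The graph $G$ is nonrandom, simple, undirected and connected, with $N\ge2$. For a fixed $f\in(0,1)$, the sample $V_R$ is a uniformly random subset of size $n=\lfloor fN\rfloor$, independent of the covariates and errors.
\end{assum}

Let $U=V\setminus V_R$. As in \cite{Yau22}, $G_R$ is the subgraph induced by $V_R$, and $G_P$ consists of all edges with at least one end in $V_R$.

\begin{defi}{\textbf{(Observed data).}}
The $G_R$-data are $G_R$ and $\{x_j,y_j,d_j;\ j\in V_R\}$, where $x_j$ is a covariate and $y_j$ an outcome. The $G_P$-data are the same with $G_P$ in place of $G_R$.
\end{defi}

Neither data set contains the covariate of an unsampled unit. The $G_P$-data only add which sampled units share which unsampled neighbors.

\section{Model specification and estimability}\label{sec:model}
\subsection{Model specification}
Outcomes follow the exogenous peer effects model
\begin{equation}\label{eq:model}
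y_j=\beta_0+\beta_1x_j+\beta_2(Wx)_j+\epsilon_j,\qquad j\in V.
\end{equation}

\begin{assum}{\textbf{(Covariates and errors).}}\label{as:model}
For a known constant $B\ge2$, the $x_j$ are i.i.d.\ with mean $\mu$, variance $\sigma_x^2\ge B^{-2}$ and $\E(x_j-\mu)^4\le B^4$. The $\epsilon_j$ are i.i.d.\ $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon\le B$, independent of the covariates. Also $|\beta_2|\le B$.
\end{assum}

The covariate law is unknown, and $\beta_0,\beta_1,\mu$ are unrestricted. All our lower bounds hold in the \textit{Gaussian submodel}, where $\beta_0=\beta_1=0$ and the $x_j$ and $\epsilon_j$ are standard normal. The letters $c$ and $C$ denote positive constants that depend only on $f$ and $B$, unless stated otherwise.

\subsection{A lower bound for every graph}
\begin{theo}\label{th:every}
Suppose Assumption \ref{as:design} holds and $N\ge C\{1+r(G)\}$. In the Gaussian submodel, every estimator $\tilde\beta_2$ based on the whole graph $G$, the sample, the sampled covariates and all $N$ outcomes satisfies
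$$
\max_{\beta_2=\pm1}\Pp\big(|\tilde\beta_2-\beta_2|\ge1\big)\ge e^{-C\{1+r(G)\}}.
$$
\end{theo}

As an example, join two copies of the complete bipartite graph $K_{k,k^2}$ by one edge, and let $k\to\infty$. The peer means on the two large sides differ by a quantity of order $k^{-1/2}$, and each side has $k^2$ units, so least squares on a census is consistent. By Hoeffding's inequality, the ratio of observed to true degree tends to $f$ in probability, uniformly over the vertices. This is the topological condition of \cite{Yau22}. But $r(G)\le\rank A\le6$. Hence no estimator determines even the sign of $\beta_2$ consistently from a sample of 99\% of the units.

\section{An estimator for arbitrary graphs}\label{sec:estimator}
Unsampled neighbors add noise whose covariance cannot be computed from $G_R$. Sampled and unsampled columns of $A$ are exchangeable, so we use the former in place of the latter. This is safe only if no single unseen column can be too large, and we enforce that by weighting the rows.

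For $t\ge1$ put
$$
\psi_t(u)=\frac{u}{\sqrt{(1+u)(t+u)}},\qquad \Psi_t(Q)=\tr\psi_t(QQ^\top)=\tr\psi_t(Q^\top Q).
$$
The function $\psi_t$ is the geometric mean of $\phi(u)$ and $\phi(u/t)$. It is therefore increasing and concave, and
\begin{equation}\label{eq:psi}
\psi_t(u)\ge\phi(u/t),\qquad \psi_t(u)\ge\phi(u)/\sqrt t.
\end{equation}

\begin{itemize}
\item[Step 1.] Split $V_R$ at random into $V_0,V_1,V_2$, with $|V_0|=|V_1|=\lfloor n/3\rfloor$. Let $K=V_1\cup V_2$.
\item[Step 2.] Let $t=\max\{1,\rho(W_{V_0,V_1})\}$. Choose $P=\diag(p_j;\,j\in V_0)$ to maximize the concave function $\Psi_t(P^{1/2}A_{V_0,V_1})$, subject to $0\le p_j\le d_j^{-2}$ and $\sum_jp_j\le t$.
\item[Step 3.] Put $H=P^{1/2}A_{V_0,V}$, $\Lambda=\diag(d_j\sqrt{p_j})$ and
$$
L=(tI+H_KH_K^\top)^{-1/2},\qquad F=(I+H_KH_K^\top)^{-1/2}H_K.
$$
\item[Step 4.] Let $\Pi$ project onto the orthogonal complement of the six vectors $L\Lambda\one$, $L\Lambda x_{V_0}$, $LH_{V_0}\one$, $LH_{V_0}x_{V_0}$, $LH_K\one$ and $F\one$. Define $\hat\beta_2$ as
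\begin{equation}\label{eq:est}
\frac{(Fx_K)^\top\Pi L\Lambda y_{V_0}}{(Fx_K)^\top\Pi LH_Kx_K},
\end{equation}
truncated to $[-B,B]$, and as zero when the ratio is undefined.
\end{itemize}
Only sampled columns of $H$ are used, so $\hat\beta_2$ is computed from the $G_R$-data.

\begin{theo}\label{th:upper}
Under Assumptions \ref{as:design} and \ref{as:model},
$$
\E(\hat\beta_2-\beta_2)^2\le C\,r(G)^{-1/2}.
$$
Suppose in addition that $\max_k\sum_{j\sim k}d_j^{-2}\le\kappa$ for a known $\kappa\ge1$. Then replacing Step 2 by $t=\kappa$ and $p_j=d_j^{-2}$ gives mean squared error at most $C\sqrt\kappa/r(G)$.
\end{theo}

Theorems \ref{th:every} and \ref{th:upper} together give the exact topological condition for consistency.

\begin{coro}\label{co:iff}
Under Assumptions \ref{as:design} and \ref{as:model}, the following are equivalent for any sequence of graphs $G_N$ with $N\to\infty$: $(i)$ $r(G_N)\to\infty$; $(ii)$ $\hat\beta_2$ is consistent throughout the model; $(iii)$ some estimator that is given $G_N$, in addition to the sample data, is consistent throughout the Gaussian submodel.
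\end{coro}

\section{The cost of unobserved links}\label{sec:minimax}
\subsection{Minimax rates}
For $r\ge1$, let $\cR_R(r)=\inf\sup\E(\tilde\beta_2-\beta_2)^2$. The infimum is over possibly randomized estimators based on $N$ and the $G_R$-data. The supremum is over connected graphs of any size with $r(G)\ge r$, and over the laws allowed by Assumption \ref{as:model}. Define $\cR_P(r)$ in the same way for the $G_P$-data.

\begin{theo}\label{th:minimax}
Under Assumptions \ref{as:design} and \ref{as:model}, the following hold for all $r\ge1$.
\begin{itemize}
\item[(a)] For every $f\in(0,1)$: $\ c\,r^{-1}\le\cR_P(r)\le C\,r^{-1}$.
\item[(b)] For $f\le1/8$: $\ c\,r^{-1/2}\le\cR_R(r)\le C\,r^{-1/2}$.
\item[(c)] For every $f\in(0,1)$ and $\delta>0$, there is $c_{f,\delta}>0$ such that $c_{f,\delta}\,r^{-1/2-\delta}\le\cR_R(r)\le C\,r^{-1/2}$.
\end{itemize}
\end{theo}

By the second part of Theorem \ref{th:upper}, the loss requires hubs. For instance, the rate $1/r(G)$ is attained from the $G_R$-data whenever the largest degree is at most the square of the smallest.

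\subsection{The least favorable networks}
\begin{defi}{\textbf{(Two-level network).}}\label{def:two}
Take an integer $M$, a set $\cH$ of at least $\sqrt M$ global hubs, and subsets $Z_1,\dots,Z_M$ of $\cH$ of a common size $k\ge|\cH|/4$. Let $D=(|\cH|+1)^2$. For $l=1,\dots,M$, cluster $l$ has one local hub and $D$ members. Each member is adjacent to that local hub and to $Z_l$. One further vertex, the root, is adjacent to all of $\cH$.
\end{defi}

This graph is connected. The columns of $W$ at the local hubs are orthogonal, with squared norm $D/(k+1)^2\ge1$, so $r(G)\ge M/2$. In the Gaussian submodel, write $\beta=\beta_2$ and let $x^{(l)}$ be the covariate of the $l$th local hub. The mean outcome of the members of cluster $l$, multiplied by $k+1$, is
\begin{equation}\label{eq:Y}
Y_l=\beta x^{(l)}+\beta\sum_{h\in Z_l}x_h+e_l,
\end{equation}
where the $e_l$ are i.i.d.\ centered normal with variance in $[1/16,1]$.

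The idea is to take about $\sqrt M$ global hubs. An analyst who knows the $Z_l$ can project out the middle term and retain information of order $M$. Without the links, the unsampled global hubs act as noise of variance $\sqrt M$, so the local hubs carry information of order $\sqrt M$ only. The main difficulty is to prevent the sampled global hubs from restoring what was lost. We choose the $Z_l$ so that their contribution is confounded with that of the unsampled ones. The networks used for part (b) have $N$ of order $M^2$. Over them, the worst-case mean squared error is $O(N^{-1/2})$ with the links and at least $cN^{-1/4}$ without them.

\section{Discussion}
With i.i.d.\ covariates and a fixed sampling fraction, the two kinds of missing data play different roles. Missing covariates can rule out consistency on graphs where a census succeeds. Missing links cause no further loss of consistency, but they halve the exponent in the minimax rate. A survey that records which unsampled contacts its respondents share can therefore gain substantially, even if it measures nothing about those contacts.

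For $f>1/8$, our bounds leave a factor $r^{o(1)}$ undetermined. We have not treated vanishing sampling fractions, covariates that depend on the graph, or endogenous effects. The constants have not been optimized, and we have not studied the estimator numerically.

\appendix
\section*{Appendix}

\subsection*{Preliminaries}
The leverage of a column $q_k$ of $Q$ is $\tau_k(Q)=q_k^\top(I+QQ^\top)^{-1}q_k\in[0,1]$, and $\sum_k\tau_k(Q)=\rho(Q)$. Deleting column $k$ increases no singular value and decreases no other leverage. It therefore lowers $\rho$ by an amount between $0$ and $\tau_k(Q)$. The same holds for rows, since $\rho(Q)=\rho(Q^\top)$.

The first lemma is a self-normalized form of the leave-one-out argument of \cite{CLM15}.

\begin{lem}\label{le:loo}
Let $Q$ have $N$ columns, and fix disjoint sets of columns $K_0$ and $S$. Let $K$ be the union of $K_0$ and a uniformly random subset of $S$ of size $s<|S|$. Put $\lambda_u=q_u^\top(I+Q_KQ_K^\top)^{-1}q_u$. Then
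$$
\E\,\frac{\sum_{u\in S\setminus K}\phi(\lambda_u)}{1+\rho(Q_K)}\le\frac{N}{s+1}.
$$
\end{lem}
\begin{proof}
Draw $u$ uniformly from $S\setminus K$ and let $K^+=K\cup\{u\}$. The Sherman--Morrison formula gives $\phi(\lambda_u)=\tau_u(Q_{K^+})$. Also $1+\rho(Q_K)\ge\rho(Q_{K^+})$. Given $K^+$, the index $u$ is uniform on $s+1$ columns. So $\tau_u(Q_{K^+})/\rho(Q_{K^+})$, with $0/0=0$, has mean at most $1/(s+1)$. Multiply by $|S|-s\le N$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:every}}
Generate $U$ in two stages. First draw a uniform set $U_1$ of size $\lfloor(N-n)/2\rfloor$, and let $\lambda_k=w_k^\top(I+W_{U_1}W_{U_1}^\top)^{-1}w_k$, where $w_k$ is column $k$ of $W$. By Lemma \ref{le:loo} and Markov's inequality, with probability at least $1/2$,
$$
\sum_{k\notin U_1}\phi(\lambda_k)\le a:=\frac{4\{1+r(G)\}}{1-f}.
$$
In that case at most $2a$ vertices outside $U_1$ have $\lambda_k>1$. The second stage draws at least $(1-f)N/2$ further vertices. The hypothesis on $N$ gives $2a\le(1-f)N/4$, so this stage draws all those vertices with probability at least $\{(1-f)/4\}^{2a}$. When it does, $\sum_{k\in V_R}\lambda_k\le2a$.

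Fix such a sample. Given the sampled covariates, $y$ is normal with mean $\pm W_{V_R}x_{V_R}$ and covariance $\Sigma=I+W_UW_U^\top$ under $\beta_2=\pm1$. The Kullback--Leibler divergence between the two laws of $(x_{V_R},y)$ is
$$
2\sum_{k\in V_R}w_k^\top\Sigma^{-1}w_k\le2\sum_{k\in V_R}\lambda_k\le4a.
$$
By the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy09}, the two error probabilities of any test sum to at least $e^{-4a}/2$. Apply this to the sign of $\tilde\beta_2$ and average over the sample. \qed

\subsection*{Proof of Theorem \ref{th:upper}}
Write $r=r(G)$. Since $r\le N$ and the loss is bounded, we may assume that $N$ exceeds any given constant. We show in turn that sampling preserves the effective dimension, that good row weights exist, and that they control the risk.

\begin{lem}\label{le:sample}
$\Pp\{\rho(W_{V_0,V_1})<cr\}\le C/r$.
\end{lem}
\begin{proof}
Let $a=\lfloor n/3\rfloor/(2N)\ge c$. Independently place each vertex in $V_0'$, in $V_1'$ or in neither, with probabilities $a$, $a$ and $1-2a$. By Chebyshev's inequality, both sets have size at most $\lfloor n/3\rfloor$ except with probability $C/N$. Completing them at random then gives a coupling with $V_i'\subseteq V_i$. It thus suffices to treat $Q=W_{V_0',V_1'}$.

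Completing the square shows that, for every matrix $X$ of the same shape as $Q$,
\begin{equation}\label{eq:var}
\rho(Q)\ge2\tr(X^\top Q)-\|X\|_F^2-\|Q^\top X\|_F^2.
\end{equation}
The matrix $X^*=(I+WW^\top)^{-1}W$ satisfies $\tr(X^{*\top}W)=\|X^*\|_F^2+\|W^\top X^*\|_F^2=r$. Let $X'=X^*_{V_0',V_1'}$. Since $W$ has zero diagonal, $\E\tr(X'^\top Q)=a^2r$. Next, $Q^\top X'$ is a submatrix of $\sum_{j\in V_0'}W_{j\cdot}^\top X^*_{j\cdot}$, and the rows $W_{j\cdot}$ have norm at most one. Hence
$$
\E\|Q^\top X'\|_F^2\le a^2\|W^\top X^*\|_F^2+a(1-a)\sum_j\|W_{j\cdot}\|^2\|X^*_{j\cdot}\|^2\le r.
$$
Also $\|X'\|_F^2\le r$. Taking $X=a^2X'/2$ in (\ref{eq:var}) gives $\E\rho(Q)\ge a^4r/2$.

Removing one vertex lowers $\rho(Q)$ by at most its row or column leverage. These leverages lie in $[0,1]$ and sum to $2\rho(Q)$. The Efron--Stein inequality \citep[Chapter 3]{BLM13} gives $\mathrm{Var}\,\rho(Q)\le2\E\rho(Q)$, and Chebyshev's inequality finishes the proof.
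\end{proof}

The next lemma uses the fact that $A$ has entries in $\{0,1\}$.

\begin{lem}\label{le:weights}
If $\rho(W_{V_0,V_1})\ge1$, the maximum in Step 2 is at least $\sqrt t/12$.
\end{lem}
\begin{proof}
For $J\subseteq V_0$ write $A[J]=A_{J,V_1}$. Consider the matroid whose independent sets are the linearly independent sets of at most $\lceil t/2\rceil$ rows of $A[V_0]$. Note that $\lceil t/2\rceil\le t$. Let $\mathcal P$ be the convex hull of the indicator vectors of the independent sets. The min--max formula of \cite{Edm70} states that
$$
\max\Big\{\sum_jp_j:\ p\in\mathcal P,\ p_j\le d_j^{-2}\Big\}
=\min_{J\subseteq V_0}\Big\{\min\big(\rank A[J],\lceil t/2\rceil\big)+\sum_{j\in V_0\setminus J}d_j^{-2}\Big\}.
$$

Suppose first that this value is below $t/2$. Then some $J$ has $\rank A[J]<t/2$ and $\sum_{j\notin J}d_j^{-2}<t/2$. The weights $p_j=d_j^{-2}1\{j\notin J\}$ are feasible. By interlacing, deleting the rows $J$ lowers $\rho(W_{V_0,V_1})=t$ by at most $\rank A[J]$. So (\ref{eq:psi}) gives $\Psi_t(P^{1/2}A[V_0])\ge\sqrt t/2$.

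Otherwise there is a random independent set $J$ with $\E|J|\ge t/2$ such that the weights $p_j=\Pp(j\in J)$ are feasible. The trace of a concave function of a symmetric matrix is concave, so
$$
\Psi_t(P^{1/2}A[V_0])=\tr\psi_t\big(\E\,A[J]^\top A[J]\big)\ge\E\,\Psi_t(A[J]).
$$
The matrix $A[J]$ contains a nonsingular $|J|\times|J|$ submatrix. Let $u_i$ be its squared singular values. Its entries are zero or one, so $u_i\le t^2$. Its determinant is a nonzero integer, so $\prod_i(1+u_i)\ge\prod_i2\sqrt{u_i}\ge2^{|J|}$.

We have $\psi_t(u)\ge\log(1+u)/(4\sqrt t)$ on $[0,t^2]$. For $u\le t$ this follows from $\log(1+u)\le u/\sqrt{1+u}$. For $t<u\le t^2$ it follows from $\psi_t(u)\ge1/2$ and $\log(1+u)\le2\sqrt t$. Therefore $\E\,\Psi_t(A[J])\ge\E|J|\log2/(4\sqrt t)\ge\sqrt t/12$.
\end{proof}

We state the risk bound for general $L$ and $F$, because it will be used again for the $G_P$-data.

\begin{lem}\label{le:risk}
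Condition on $V_0,V_1,V_2$. Let $0\le p_j\le d_j^{-2}$, and let $L,F$ be nonrandom matrices such that $\|L\|$, $\|F\|$ and $\|LH_K\|$ are at most one. If $T=\tr(F^\top LH_K)\ge12$, the estimator of Step 4 has mean squared error at most
$$
C\,T^{-2}\big(\|F^\top\Pi LH_U\|_F^2+\|F^\top\Pi L\|_F^2+\|LH_K\|_F^2\big)
$$
given $x_{V_0}$.
\end{lem}
\begin{proof}
Let $\xi=x-\mu\one$. Since $\Lambda W_{V_0,V}=H$ and $H\one=\Lambda\one$, model (\ref{eq:model}) reads
$$
\Lambda y_{V_0}=(\beta_0+\beta_2\mu)\Lambda\one+\beta_1\Lambda x_{V_0}+\beta_2(H_{V_0}\xi_{V_0}+H_K\xi_K+H_U\xi_U)+\Lambda\epsilon_{V_0}.
$$
By the choice of $\Pi$, the ratio (\ref{eq:est}) minus $\beta_2$ equals
$$
\frac{\xi_K^\top F^\top\Pi L(\beta_2H_U\xi_U+\Lambda\epsilon_{V_0})}{\xi_K^\top F^\top\Pi LH_K\xi_K}.
$$
Given $x_{V_0}$, the matrix $\Pi$ is fixed, and $\xi_K,\xi_U,\epsilon$ are independent and centered. As $\|\Lambda\|\le1$, the numerator has second moment at most $C(\|F^\top\Pi LH_U\|_F^2+\|F^\top\Pi L\|_F^2)$.

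Since $I-\Pi$ has rank at most six, the denominator has mean at least $\sigma_x^2(T-6)\ge\sigma_x^2T/2$. By the fourth moment bound, its variance is at most $C\|LH_K\|_F^2$. It thus falls below $\sigma_x^2T/4$ with probability at most $C\|LH_K\|_F^2/T^2$. On that event the squared error is at most $4B^2$, and elsewhere truncation only reduces it.
\end{proof}

Now take $L$ and $F$ from Step 3. They satisfy the norm conditions, and $T=\Psi_t(H_K)$. Put $T_0=\|LH_K\|_F^2=\rho(H_K/\sqrt t)$ and $T_U=\|LH_U\|_F^2$. By (\ref{eq:psi}), $T_0\le T$. Since $L$ commutes with $H_KH_K^\top$, we have $\|F^\top L\|_F^2\le T_0$, and hence $\|F^\top\Pi L\|_F\le\sqrt{T_0}+\sqrt6$. By Lemma \ref{le:risk}, the mean squared error given the split is at most
\begin{equation}\label{eq:cond}
\frac CT\Big(1+\frac{T_U}{1+T_0}\Big).
\end{equation}
This also holds for $T<12$, because the loss is bounded.

Condition on $V_0$ and $V_1$, which fixes $t$ and $H$. Every column of $H$, seen or unseen, has squared norm at most $\sum_jp_j\le t$. Apply Lemma \ref{le:loo} with $Q=H/\sqrt t$, $K_0=V_1$ and $S=V\setminus(V_0\cup V_1)$. Here $T_U=\sum_{u\in U}\lambda_u$ and $\lambda_u\le1$, so $\lambda_u\le2\phi(\lambda_u)$. It follows that
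$$
\E\Big[\frac{T_U}{1+T_0}\,\Big|\,V_0,V_1\Big]\le\frac{2N}{|V_2|+1}\le C.
$$
Since $T\ge\Psi_t(H_{V_1})$, (\ref{eq:cond}) shows that the mean squared error given $V_0,V_1$ is at most $C/\Psi_t(H_{V_1})$. By Lemmas \ref{le:sample} and \ref{le:weights}, $\Psi_t(H_{V_1})\ge c\sqrt r$ except with probability $C/r$. This proves the first claim.

For the second claim, the columns of $H=W_{V_0,V}$ again have squared norm at most $t=\kappa$. The same argument applies, and (\ref{eq:psi}) gives $\Psi_t(H_{V_1})\ge\rho(W_{V_0,V_1})/\sqrt\kappa$. \qed

\subsection*{Proof of Theorem \ref{th:minimax}(a)}
Take $p_j=d_j^{-2}$ and $Q=W_{V_0,V\setminus V_0}$. In Step 4 use $L=(I+QQ^\top)^{-1/2}$ and $F=LH_K$, which can be computed from $G_P$. Each of the three squared norms in Lemma \ref{le:risk} is at most $\|F\|_F^2=T$, so the conditional risk is at most $C/T$.

Here $T=\sum_{k\in K}\tau_k(Q)$. Given $V_0$, this is a sum of numbers in $[0,1]$ drawn without replacement. Its mean is at least $c\rho(Q)$, and its variance is at most its mean. Lemma \ref{le:sample} and Chebyshev's inequality give $T\ge c\,r(G)$ except with probability $C/r(G)$. This proves the upper bound.

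The cycle on $N=\lceil4r\rceil$ vertices has $r(G)\ge r$. Even a census of it has Fisher information only $N/2$ in the Gaussian submodel. Le Cam's two-point bound gives the lower bound. \qed

\subsection*{Two lemmas for the lower bounds}
The upper bounds in (b) and (c) follow from Theorem \ref{th:upper}. For the lower bounds we work in the Gaussian submodel on two-level networks. We put a prior on $Z_1,\dots,Z_M$ that does not depend on $\beta$ and is independent of the sample, covariates and errors. Since $\cR_R$ is nonincreasing, it suffices to bound $\cR_R(M/2)$ for large $M$.

By \textit{core data} we mean a collection of random variables that contains $V_R$, the covariates of the sampled global hubs, and $(x^{(l)},Z_l\cap V_R,Y_l)$ for all $l$. It may also contain other functions of $\beta$, $V_R$, the hub covariates and the variables drawn by the prior. Let $\cE$ be an event on which the root is unsampled. We require $\cE$ to be determined by $V_R$ and by variables of the prior that belong to the core data.

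\begin{lem}\label{le:reduce}
Suppose that, given $\cE$, the core data have a density that is continuously differentiable in $\beta\in[1,2]$, with Fisher information at most $\mathcal I$. Then
$$
\cR_R(M/2)\ge\frac{\Pp(\cE)}{16(\mathcal I+|\cH|+1)}.
$$
\end{lem}
\begin{proof}
Add to the core data the covariates of the members and the root, and the deviations of the members' outcomes from their cluster means. These are independent of the core data, with a law free of $\beta$. Then add the outcomes of the sampled hubs. The neighbors of such a hub $j$ and their covariates are now known, so $y_j$ adds expected information $1/d_j$. The total added is at most $|\cH|+M/D\le|\cH|+1$. On $\cE$, the enlarged data determine the $G_R$-data.

Let $\bar{\mathcal I}=\mathcal I+|\cH|+1$ and $\gamma=\bar{\mathcal I}^{-1/2}$. Integrating the derivative of the square root of the density $p_\beta$ of the enlarged data gives $\int(\sqrt{p_{1+\gamma}}-\sqrt{p_1})^2\le\gamma^2\bar{\mathcal I}/4=1/4$. The total variation distance is thus at most $1/2$. By Le Cam's bound, the average of the two conditional risks is at least $\gamma^2/16$.
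\end{proof}

For a density $p$ on the line, let $\cJ(p)=\int(p')^2/p$. We use three facts. The map $(a,b)\mapsto a^2/b$ is convex for $b>0$. By Cauchy--Schwarz, for positive densities $p_1,p_2$,
\begin{equation}\label{eq:conv}
\int\frac{(\eta_1*\eta_2)^2}{p_1*p_2}\le\int\frac{\eta_1^2}{p_1}\int\frac{\eta_2^2}{p_2}.
\end{equation}
Finally, for smooth densities, \citet[Proposition 4.1]{BCG14} prove that
\begin{equation}\label{eq:bcg}
\cJ(p_1*p_2*p_3)\le\frac12\sum_{i<j}\|p_i'\|_1\|p_j'\|_1.
\end{equation}
The next lemma shows that a random subset sum hides a shift even when the summands are known. Its two-copy calculation follows the method used for random projections by \cite{DF84}.

\begin{lem}\label{le:smooth}
For $i=1,2,3$, let $\xi_i$ be a standard normal vector, and let $\theta_i$ be a random vector with finitely many values and constant squared norm $b_i$. Let $e$ be centered normal with variance in $[1/48,1]$, and let all these variables be independent. Let $p$ be the density of $\sum_i\xi_i^\top\theta_i+e$ given the $\xi_i$. Then, with $\theta_i'$ an independent copy of $\theta_i$,
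$$
\E\cJ(p)\le C\sum_{i=1}^3(1+b_i)\,\E\big(1+\|\theta_i-\theta_i'\|^2\big)^{-2}.
$$
\end{lem}
\begin{proof}
Split $e$ into three independent normal parts $e_i$ of equal variance $\sigma^2\in[1/144,1/3]$. Let $p_i$ be the density of $X=\xi_i^\top\theta_i+e_i$ given $\xi_i$. By (\ref{eq:bcg}), it suffices to bound $\E\|p_i'\|_1^2$.

Let $s^2=b_i+\sigma^2$, let $\bar p$ be the $N(0,s^2)$ density, and let $h_k$ be the orthonormal Hermite polynomials. Cauchy--Schwarz, Parseval's identity and integration by parts give
$$
\|p_i'\|_1^2\le\int\frac{(p_i')^2}{\bar p}=s^{-2}\sum_{k\ge0}(k+1)\,\E[h_k(X/s)\mid\xi_i]^2.
$$
Form $X'$ from the same $\xi_i$ and independent copies $\theta_i',e_i'$. Given $\theta_i,\theta_i'$, the pair $(X/s,X'/s)$ is standard bivariate normal with correlation $\varrho=\theta_i^\top\theta_i'/s^2$, and $|\varrho|\le b_i/s^2<1$. Hence the $k$th squared coefficient has mean $\E\varrho^k$. Summing the series,
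$$
\E\|p_i'\|_1^2\le s^{-2}\,\E(1-\varrho)^{-2}=s^2\,\E\big(\sigma^2+\|\theta_i-\theta_i'\|^2/2\big)^{-2},
$$
which gives the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{th:minimax}(b)}
The construction adapts erasure decoding for the cycle code of a graph to linear relations over the reals.

\textit{The prior.} Let $m=\lceil\sqrt M\rceil$ and $g=7m$. Divide $\cH$ into four blocks $\cH_0,\dots,\cH_3$ of size $g$. For $i=1,2,3$, regard the hubs in $\cH_i$ as the edges of an auxiliary bipartite multigraph $\Gamma_i$ with $m$ nodes on each side. All endpoints are chosen independently and uniformly.

Classify the $2^{7m}$ subsets of $\cH_i$ by their degree vectors in $\Gamma_i$. By the arithmetic--geometric mean inequality, there are at most $\prod_a(\deg a+1)\le8^{2m}$ classes. Fix a largest class $\mathcal Z_i$, so that $|\mathcal Z_i|\ge2^m$. Independently for each cluster, let $Z_l$ be the union of $\cH_0$ and independent uniform elements of $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$. These sets have a common size, which is at least $|\cH|/4$.

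\textit{The event $\cE$.} We require that the root is unsampled, that each block has at most $0.9m$ sampled hubs, and that the sampled edges of each $\Gamma_i$ form a forest. Since $7f\le0.875$, the first two requirements hold with probability at least $1/2$ for large $M$. Fix such a sample. The expected number of sampled cycles in $\Gamma_i$, including double edges, is at most
$$
\sum_{j\ge1}\frac{0.9^{2j}}{2j}=-\tfrac12\log0.19<0.84.
$$
Hence $\Pp(\cE)\ge0.16^3/2$. Counting paths in the same way, the component of a given node in the sampled part of $\Gamma_i$ has expected size at most $\sum_{j\ge0}0.9^j=10$.

\textit{Confounding the sampled hubs.} On $\cE$ we construct $w\in\mathbb R^{\cH}$, from the $\Gamma_i$, the sample and the sampled covariates only, such that
\begin{equation}\label{eq:w}
w_h=x_h\ \text{ for sampled }h,\qquad\sum_{h\in Z}w_h=0\ \text{ for every possible value $Z$ of $Z_l$},
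\end{equation}
and $\E[\|w\|^2\mid\cE]\le Cg$.

In each tree of each sampled forest, give one node the potential $\omega=0$. Extend $\omega$ by requiring $\omega(a)+\omega(b)=x_h$ for each sampled edge $h=ab$. Put $w_h=\omega(a)+\omega(b)$ for every edge $h=ab$, sampled or not. The sum of $w$ over a subset of $\cH_i$ depends only on the degree vector of that subset, so it is constant on $\mathcal Z_i$.

Given the forest, $\omega(a)$ is centered normal with variance at most the size of the component of $a$. The endpoints of unsampled edges are independent of the forest. Thus $\E[w_h^2;\cE]\le40$ for each $h\notin\cH_0$.

On $\cH_0$, put $w_h=x_h$ at the sampled hubs. Give the other hubs, of which there are at least $g/2$, the common value that makes the sum in (\ref{eq:w}) vanish. By Cauchy--Schwarz, their contribution to $\|w\|^2$ is at most eight times that of the remaining coordinates. This completes the construction.

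\textit{The information.} Include in the core data the $\Gamma_i$ and the vector $v=\beta(x_{\cH}-w)$, which vanishes at sampled hubs. Given the $\Gamma_i$, the sample and the sampled covariates, its other coordinates are independent $N(-\beta w_h,\beta^2)$. So $v$ carries information at most $\E[\|w\|^2\mid\cE]+2|\cH|\le Cg$.

By (\ref{eq:Y}) and (\ref{eq:w}),
$$
Y_l=\beta x^{(l)}+\sum_{h\in Z_l}v_h+e_l.
$$
Given the other core data, the $Y_l$ are independent, and $Y_l-\beta x^{(l)}$ has a density $p_l$ that is free of $\beta$. Hence $Y_l$ carries information $\E[\cJ(p_l)\mid\cE]$.

To bound this, condition on the $\Gamma_i$, the sample and $Z_l\cap V_R$. Let $z_i$ be the indicator vector of $Z_l$ on $\cH_i\cap U$. Up to a translation, $p_l$ is the density in Lemma \ref{le:smooth} with $\xi_i=x_{\cH_i\cap U}$ and $\theta_i=\beta(z_i-\one/2)$. Here $b_i\le g$, and $\|\theta_i-\theta_i'\|^2$ is at least the Hamming distance between $z_i$ and its copy $z_i'$.

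The sampled coordinates divide $\mathcal Z_i$ into at most $2^{0.9m}$ parts. For a small absolute constant $\alpha>0$, a Hamming ball of radius $\alpha g$ has at most $2^{0.05m}$ points. Averaging over the part that contains $Z_l\cap\cH_i$, the probability that $z_i$ and $z_i'$ are within distance $\alpha g$ is at most
$$
2^{0.9m}\,2^{0.05m}/|\mathcal Z_i|\le2^{-0.05m}.
$$
Lemma \ref{le:smooth} now gives $\E[\cJ(p_l)\mid\cE]\le Cg(g^{-2}+2^{-0.05m})\le C/g$.

By the chain rule for Fisher information, $\mathcal I\le C(g+M/g)\le C\sqrt M$. Lemma \ref{le:reduce} completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:minimax}(c)}
Here we confound the sampled hubs with the unknown law of the links. Fix an integer $q\ge2$, on which constants may now depend. Put
$$
m=\lceil\sqrt M\rceil,\qquad g=\lceil(\log m)^2\rceil,\qquad\lambda=m^{-1/q},
$$
and take $M$ so large that $g\lambda\le1/12$.

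\textit{The prior.} Let $\cH$ consist of $m$ groups, each with $g$ pairs of hubs $u=(u^+,u^-)$. A \textit{pattern} in a group is a set $S$ of at most $q$ of its pairs. It selects $u^+$ for $u\in S$ and $u^-$ for the other pairs. For group $i$ and each nonempty pattern $S$, put $\nu_i(S)=\lambda^{|S|}\zeta_{iS}$. The $\zeta_{iS}$ are i.i.d.\ with density $\chi(\zeta)=\cos^2\{\pi(\zeta-2)/2\}$ on $[1,3]$. This density is continuously differentiable on the line, and $\cJ(\chi)=\pi^2$. The empty pattern receives the remaining mass, which is at least $1/2$.

Given the $\nu_i$, each cluster independently draws one pattern from each $\nu_i$, and $Z_l$ is the set of selected hubs. Thus $|Z_l|=|\cH|/2$.

\textit{The event $\cE$.} Call a pair \textit{hidden} if both of its hubs are unsampled, and \textit{visible} otherwise. We require that the root is unsampled and that each group has at least $(1-f)^2g/2$ hidden pairs. The sampling indicators on $\cH$ are within total variation distance $|\cH|^2/N\le1/M$ of independent Bernoulli$(n/N)$ variables. So $\Pp(\cE)\ge1-f-me^{-cg}-1/M\ge c$. From now on fix a sample in $\cE$.

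\textit{The core data.} For a hidden pair $u$, let $v_u=\beta(x_{u^+}-x_{u^-})$. In group $i$, let $s_i$ be the first hidden pair. Let $u_i$ be the first other hidden pair with $1\le|v_{u_i}|\le2$. It fails to exist with probability at most $e^{-cg}\le1/m$. Let $a_i(S)$ be the sum of the covariates of the hubs that $S$ selects in the visible pairs. For each pattern $S\not\ni u_i$ with $|S|<q$, define
$$
\bar\nu_i(S)=\nu_i(S)+\nu_i(S\cup\{u_i\}),\qquad
\dot\nu_i(S\cup\{u_i\})=-\dot\nu_i(S)=\frac{\bar\nu_i(S)\,a_i(S)}{v_{u_i}}.
$$
Set $\dot\nu_i=0$ on all other patterns, and everywhere if $u_i$ does not exist. Besides $V_R$, the core data are:
\begin{itemize}
\item[(i)] the covariates of the local hubs and of the visible pairs;
\item[(ii)] the numbers $\beta x_h$ for the hubs $h$ in hidden pairs;
\item[(iii)] the vectors $\tilde\nu_i=\nu_i+\beta\dot\nu_i$;
\item[(iv)] the restrictions of all drawn patterns to the visible pairs;
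\item[(v)] $Y_1,\dots,Y_M$.
\end{itemize}
We bound the information in each item given the preceding ones.

\textit{Items (i) to (iv).} Item (i) carries no information, and item (ii) carries at most $2|\cH|$.

Adding a multiple of $\dot\nu_i$ to $\nu_i$ changes neither $\bar\nu_i$ nor $\dot\nu_i$. Hence $\nu_i\mapsto\tilde\nu_i$ is an affine shear with unit Jacobian. Its inverse is $\nu_i=\tilde\nu_i-\beta\dot\nu_i$, where $\dot\nu_i$ is a function of (i)--(iii). The score of $\tilde\nu_i$ is therefore
$$
-\sum_{S\ne\emptyset}\lambda^{-|S|}\dot\nu_i(S)\,(\chi'/\chi)(\zeta_{iS}).
$$
There are at most $(g+1)^q$ terms. Also $\lambda^{-|S|}|\dot\nu_i(S)|\le6|a_i(S)|/\lambda$, where $a_i(S)$ is independent of $\zeta_{iS}$ and has second moment at most $g$. By Cauchy--Schwarz and independence across groups, item (iii) carries information at most $Cmg^{2q+1}/\lambda^2$.

Given (i)--(iii), if $S_i$ is drawn from $\nu_i$, the law of $S_i'=S_i\setminus\{u_i\}$ is free of $\beta$. (We put $S_i'=S_i$ if $u_i$ does not exist.) So item (iv) carries no information.

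\textit{Item (v).} The $Y_l$ are independent given (i)--(iv). Fix a cluster $l$, with patterns $S_1,\dots,S_m$, and write $a_i=a_i(S_i)$, which is known. Call group $i$ \textit{adjustable} if $u_i$ exists and $|S_i'|<q$. This fails with probability at most $3(g\lambda)^q+1/m\le4g^q/m$. For an adjustable group, the conditional probability $b_i$ that $u_i\in S_i$ given $S_i'$ satisfies
$$
b_i\le6\lambda\le1/2,\qquad\partial_\beta b_i=-a_i/v_{u_i}.
$$

Let $p$ be the conditional density of $Y_l-\beta(x^{(l)}+\sum_ia_i)$ given (i)--(iv). This variable is $e_l$ plus the selected numbers from (ii), so $p$ depends on $\beta$ only through the $b_i$. Let $\Delta_i$ be the derivative of $p$ when the probabilities $b_i$ of group $i$ move at speed $-1/v_{u_i}$. After recentering, the $\beta$-derivative of the density of $Y_l$ is
$$
-x^{(l)}p'+\sum_ia_i(\Delta_i-p').
$$
The functions $p$ and $\Delta_i$ are determined by the $\nu_i$, (ii) and (iv). Given these, $x^{(l)},a_1,\dots,a_m$ are independent and centered, and each $a_i$ has variance at most $g$. The cross terms thus vanish, and $Y_l$ carries information at most
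\begin{equation}\label{eq:row}
\E\cJ(p)+g\sum_{i=1}^m\E\int\frac{(\Delta_i-p')^2}{p}.
\end{equation}

By convexity, the $i$th integral can only increase on average if we also condition on $S_i'$. We do so. Divide the other groups into two nearly equal halves, and divide $e_l$ into three independent parts with a common normal density $\varphi$ and distribution function $\Phi$. Let $p_1$ and $p_2$ be the conditional densities of the contributions of the two halves, each with one part of $e_l$ added. We show below that
\begin{equation}\label{eq:J}
\E\cJ(p_j)\le C/(m\lambda),\qquad j=1,2.
\end{equation}
By (\ref{eq:conv}), $\cJ(p)\le\cJ(p_1)$, with or without the extra conditioning.

If group $i$ is not adjustable, then $\Delta_i=0$ and the integral is at most $\cJ(p_1)$. If it is adjustable, write $b=b_i$ and $v=v_{u_i}$. Up to a translation, $p=p_0*p_1*p_2$ with $p_0=(1-b)\varphi+b\varphi(\cdot-v)$, and $\Delta_i=v^{-1}\{\varphi-\varphi(\cdot-v)\}*p_1*p_2$. Therefore
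$$
\Delta_i-p'=\eta''*p_1*p_2=\eta*p_1'*p_2',
$$
where
$$
\eta(y)=\int_0^1\Phi(y-sv)\,ds-(1-b)\Phi(y)-b\Phi(y-v).
$$
Since $|\eta(y)|\le\Phi(y+2)-\Phi(y-2)$ and $p_0\ge\varphi/2$, we have $\int\eta^2/p_0\le C$. By (\ref{eq:conv}), the integral is at most $C\cJ(p_1)\cJ(p_2)$.

Different groups are independent. So (\ref{eq:J}) bounds (\ref{eq:row}) by
$$
\frac C{m\lambda}+Cgm\Big\{\frac1{(m\lambda)^2}+\frac{g^q}{m}\cdot\frac1{m\lambda}\Big\}\le\frac{Cg^{q+1}}{m\lambda^2}.
$$

\textit{Proof of (\ref{eq:J}).} Each $\nu_i$ gives mass at least $\lambda$ to both $\emptyset$ and $\{s_i\}$. We may therefore generate $S_i$ by declaring group $i$ \textit{active} with probability $2\lambda$. An active group chooses between these two patterns by a fair coin, and an inactive group uses the residual law. Condition on the set of active groups and on the patterns of the inactive ones. This refines (iv), so by convexity it can only increase $\E\cJ(p_j)$.

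Up to a translation, what remains is normal noise plus $\sum\pm v_{s_i}/2$ over the active groups of the half. The $v_{s_i}$ are i.i.d.\ $N(0,2\beta^2)$. Divide the half into three fixed sets of at least $m/7$ groups each, and apply Lemma \ref{le:smooth} with $\theta$ having independent coordinates $\pm\beta/\sqrt2$. A set with $n'$ active groups contributes at most
$$
C(1+n')\,\E\{1+\mathrm{Bin}(n',1/2)\}^{-2}\le C/(1+n').
$$
Since $n'$ is binomial with mean at least $2\lambda m/7$, we have $\E(1+n')^{-1}\le C/(m\lambda)$. This proves (\ref{eq:J}).

\textit{Conclusion.} Adding the five items and using $M\le m^2$,
$$
\mathcal I\le Cmg^{2q+1}\lambda^{-2}\le CM^{1/2+1/q}(\log M)^{4q+2}.
$$
Choose $q>1/\delta$ and apply Lemma \ref{le:reduce}. \qed

\end{document}
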